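# Poles of arbitrary order in the susceptibilities of disordered Ising models on random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replicated transfer matrix predicts that, at a ferromagnetic critical point on a sparse random graph, the connected and disconnected correlation functions give rise to a simple and a double pole. We show that the orders of these poles are unbounded once antiferromagnetic bonds are allowed, however rare they are. For every $k$ and every sufficiently large mean degree $z$, we construct finely tuned i.i.d. couplings and fields on the Erdős–Rényi graph, taking three and $k+1$ values respectively. The model has a critical point, with continuous magnetization, at which the two correlations decay with the distance $\ell$ as $\ell^{k-1}z^{-\ell}$ and $\ell^{2k-1}z^{-\ell}$. The cause is a Jordan block of size $k$ at the top of the anomalous sector. We prove that these models are replica symmetric, so the result holds for their equilibrium Gibbs measures.

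## I. Introduction

In a replica symmetric phase, two spins of a sparse random graph are correlated through the path that joins them. The rest of the graph acts on the path through independent cavity fields. Two-point functions therefore reduce to those of a disordered chain.

Weigt and Monasson [1] split the replicated transfer matrix of such a chain into sectors. Lucibello, Morone and Rizzo [2] developed this into a spectral decomposition, from which they obtained

$$
C^{\rm con}_\ell=\sum_\lambda a_\lambda^2\lambda^\ell,\qquad 
C^{\rm dis}_\ell=\Delta_\Lambda a_\Lambda^2\,\ell\,\Lambda^{\ell-1}+O(\Lambda^\ell). \tag{1}
$$

The sum runs over the eigenvalues of the anomalous sector, and $\Lambda$ is the leading one. On a graph with branching number $z$ the transition occurs at $z\Lambda=1$, where (1) gives a simple and a double pole. The same asymptotic forms appear in [3], and they supply the propagators of the expansion around the Bethe solution [4,5].

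Equation (1) rests on a complete basis of eigenvectors. At an integer number of replicas this basis exists, because the matrix is self-adjoint for a positive scalar product. Positivity need not survive the continuation to zero replicas. It is thus natural to ask whether (1), or at least some bound on the order of the poles, holds for all replica symmetric models.

We show that no such bound exists. Our examples combine small clusters of strong bonds with many weak ferromagnetic bonds. Let $\chi_0(s)$ be the susceptibility of the clusters, with distance $\ell$ weighted by $s^\ell$. Weak bonds of total strength $\kappa$ turn it, approximately, into $\chi_0(s)/(1-\kappa s\chi_0(s))$. In $s\chi_0(s)$, free spins contribute a multiple of $s$ and antiferromagnetic dimers contribute a multiple of $s-s^2$. The identity

$$1-s-(s-s^2)=(1-s)^2$$

then suggests a double pole in the *connected* function. Three things remain to be done: to reach every order using positive weights and i.i.d. disorder, to make the degeneracy exact at finite $z$, and to prove that the cavity solution describes the Gibbs measure.

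Several ingredients come from earlier work. Mean-field bonds added to a sparse or short-range system have been studied in small-world and composite models [6,7], where denominators of the above type are familiar. Degenerate clusters are known to carry the connected correlations of random chains at zero temperature [8]. Cancelling successive terms of an inverse propagator is the mechanism of higher Lifshitz points, usually achieved with further-neighbour couplings [9]. Spaces of holomorphic functions for transfer operators go back to Ruelle [10]. Jordan blocks and prescribed resonances have been constructed for dynamical systems [11,12], where the maps can be chosen freely. Here they are fixed by the Ising interaction and by self-consistency, and we know of no earlier example with a defective leading eigenvalue. Our proof of replica symmetry uses Panchenko's spin distributions [13] and a contraction argument in the spirit of [14,15], arranged so that it applies at the critical point.

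Section II states the results. Section III expresses the correlations through the anomalous operator, and Section IV analyses ensembles with strong and weak bonds. The disorder is constructed in Section V. Replica symmetry is proved in Section VI.

## II. Definitions and main results

We work on the Erdős–Rényi graph with vertices $0,\dots,N-1$ and edge probability $z/N$. The Gibbs weight, with the temperature absorbed, is

$$
\exp\Big(\sum_{ij}J_{ij}\sigma_i\sigma_j+\sum_i(\theta_i+H)\sigma_i\Big),\qquad \sigma_i=\pm1 ,
$$

where the first sum runs over edges. The couplings $J_{ij}$ are bounded and i.i.d., and so are the fields $\theta_i$. The couplings, the fields and the graph are independent. We write $\langle\sigma_i;\sigma_j\rangle=\langle\sigma_i\sigma_j\rangle-\langle\sigma_i\rangle\langle\sigma_j\rangle$.

The cavity equation for a law $\nu$ on $\mathbb R$ is

$$
x\overset{d}{=}H+\theta+\sum_{i=1}^{{\rm Poi}(z)}\hat u(J_i,x_i),\qquad 
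\hat u(J,x)={\rm atanh}(\tanh J\tanh x), \tag{2}
$$

where $x,x_i\sim\nu$ and the variables on the right are independent. We call the model *replica symmetric with law $\nu$* if the following holds, also after deleting any fixed number of vertices: the Gibbs marginal of any fixed finite set of spins converges in distribution to the product measure with i.i.d. fields of law $\nu$.

Let $\mathbb E_\ell$ and ${\rm Cov}_\ell$ refer to the disorder conditioned on $0,1,\dots,\ell$ being a path. As in [2], set

$$
C^{\rm con}_\ell=\lim_{N\to\infty}\mathbb E_\ell\langle\sigma_0;\sigma_\ell\rangle,\qquad
C^{\rm dis}_\ell=\lim_{N\to\infty}{\rm Cov}_\ell\big(\langle\sigma_0\rangle,\langle\sigma_\ell\rangle\big).
$$

Asymptotically the vertices of the path have disjoint Poisson sets of further neighbours. So if the model is replica symmetric with a law $\nu$ solving (2), these limits are the correlations between the ends of an open chain with i.i.d. couplings and i.i.d. fields $h_0,\dots,h_\ell\sim\nu$. We use the same symbols for this chain. The susceptibilities are the series $\sum_\ell (zs)^\ell C^{\rm con}_\ell$ and $\sum_\ell (zs)^\ell C^{\rm dis}_\ell$.

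Let $\mathcal B$ be the space of bounded holomorphic functions on the strip $\mathbb S=\{|{\rm Im}\,x|<\pi/4\}$, with the supremum norm. With $\hat u'=\partial_x\hat u$ and $h\sim\nu$, define

$$
(Tg)(x)=z\,\mathbb E\big[\hat u'(J,x)\,g\big(h+\hat u(J,x)\big)\big]. \tag{3}
$$

The nonzero eigenvalues of $T/z$ form the anomalous sector (Section III A). The following bounds are an application of standard transfer operator methods.

**Proposition 1.** *For any solution $\nu$ of (2), $T$ is compact. Suppose its spectral radius $\varrho$ is positive, and let $k$ be the largest size of a Jordan block with eigenvalue of modulus $\varrho$. Then the chain satisfies*

$$z^\ell C^{\rm con}_\ell=O(\ell^{k-1}\varrho^\ell),\qquad z^\ell C^{\rm dis}_\ell=O(\ell^{2k-1}\varrho^\ell).$$

*If $J\ge0$, then $k=1$.*

Our main result is that every $k$ occurs, and that both bounds are attained, at an equilibrium critical point.

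**Theorem 2.** *Let $k\ge1$ and $\delta>0$. For every sufficiently large $z$ there are a law for $J$ with three atoms, a law for $\theta$ with $k+1$ atoms, and a number $H_c$, such that*

$$z\,\mathbb E\tanh^2J<\delta,\qquad z\,\mathbb P(J<0)<\delta,$$

*and the following hold.*

1. *For $|H-H_c|<1$, equation (2) has exactly one solution, and the model is replica symmetric with that law.*
2. *The limiting magnetization $m(H)$ is continuous on this interval. As $H\to H_c$, $m(H)-m(H_c)\sim A_m(H-H_c)^{1/3}$ with $A_m>0$.*
3. *At $H=H_c$, the only eigenvalue of $T$ of modulus at least one is $1$, and it has a single Jordan block, of size $k$. There are $A_{\rm con},A_{\rm dis}>0$ such that, as $\ell\to\infty$,*

$$
C^{\rm con}_\ell\sim A_{\rm con}\,\ell^{k-1}z^{-\ell},\qquad 
C^{\rm dis}_\ell\sim A_{\rm dis}\,\ell^{2k-1}z^{-\ell}. \tag{4}
$$

*In particular, at $H_c$ the two susceptibilities have poles of order exactly $k$ and $2k$ at $s=1$.*

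For $k\ge2$ both formulas in (1) fail. Indeed, an absolutely convergent sum over eigenvalues $|\lambda|\le1/z$ is $O(z^{-\ell})$, and the second formula allows only one factor of $\ell$. The isolated chain with field law $\nu$ is a counterexample as well.

These models are far from a spin-glass instability. Since $|\hat u'|\le|\tanh J|$ on the real line, the chain satisfies $z^\ell\,\mathbb E\langle\sigma_0;\sigma_\ell\rangle^2\le\delta^\ell$.

Throughout, $\varphi=1-\tanh^2$, $\nu(g)=\int g\,d\nu$, $W_p$ is the Wasserstein distance, and $C$ is a constant that may change from line to line.

## III. Spectral representation

### A. The anomalous operator

The function $\tanh$ maps $\mathbb S$ onto the unit disc. Hence $\hat u(J,\cdot)$ maps $\mathbb S$ into the compact subset $\{|\tanh u|\le|\tanh J|\}$, and $|\hat u|\le|J|$. Since ${\rm Re}\cosh2x>0$ on $\mathbb S$,

$$
\hat u'(J,x)=\frac{\sinh2J}{\cosh2J+\cosh2x},\qquad |\hat u'|\le|\tanh2J|\le\min(1,2|J|). \tag{5}
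$$

Write $T=z\,\mathsf J\mathsf F$, where $\mathsf Fg(u)=\mathbb E\,g(u+h)$ and $\mathsf Jg=\mathbb E[\hat u'\,g(\hat u)]$. By Montel's theorem $\mathsf J$ is compact, and therefore so is $T$. The operator $\mathsf F\mathsf J$ is the transpose of the integral operator that defines the sector $q=1$ in [2]. It has the same nonzero eigenvalues and Jordan blocks as $\mathsf J\mathsf F$.

By Cauchy's estimate, functions in the unit ball of $\mathcal B$ are uniformly Lipschitz on any narrower strip. Thus $T$ and the functional $\nu$ depend on the law $\nu$ in a Lipschitz way, from $W_1$ to the operator norm.

### B. Correlation functions

Along the chain put

$$x_0=h_0,\qquad x_i=h_i+\hat u(J_i,x_{i-1}),\qquad \Pi_i=\frac{\partial x_i}{\partial h_0}=\prod_{j=1}^{i}\hat u'(J_j,x_{j-1}).$$

Then $\langle\sigma_\ell\rangle=\tanh x_\ell$. Differentiating in $h_0$ and averaging gives

$$
z^\ell C^{\rm con}_\ell=\nu(T^\ell\varphi). \tag{6}
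$$

Summing out the spins from left to right gives

$$\log Z=\tfrac12\sum_{i=1}^\ell\log\big[4\cosh(x_{i-1}+J_i)\cosh(x_{i-1}-J_i)\big]+\log2\cosh x_\ell .$$

Its derivative in $h_0$ is a summed form of a recursion in [2]:

$$
\langle\sigma_0\rangle=\sum_{i=1}^\ell\Pi_{i-1}f(J_i,x_{i-1})+\Pi_\ell\tanh x_\ell,\qquad 
f(J,x)=\frac{\tanh(x+J)+\tanh(x-J)}2 . \tag{7}
$$

The Markov chain $(x_i)$ contracts $W_1$, so it has a stationary law $\pi$ with finite mean. Let $Ig$ be the primitive of $g$ with $\pi(Ig)=0$. Then

$$
z\,\mathbb E\,(Ig)\big(h+\hat u(J,x)\big)=(ITg)(x), \tag{8}
$$

because both sides have derivative $Tg$ and $\pi$-mean zero. Define a bounded operator on $\mathcal B$ by

$$Qg(x)=z\,\mathbb E\big[f(J,x)\,(Ig)(h+\hat u(J,x))\big].$$

Multiply (7) by $(I\varphi)(x_\ell)=\langle\sigma_\ell\rangle-\pi(\tanh)$ and average, using (8) repeatedly. Put $r_\ell=\nu(IT^\ell\varphi)$. Reflection symmetry gives $\mathbb E\langle\sigma_0\rangle=\mathbb E\langle\sigma_\ell\rangle=\pi(\tanh)+z^{-\ell}r_\ell$. The result is

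$$
z^\ell C^{\rm dis}_\ell=\sum_{i=1}^\ell\nu\big(T^{i-1}QT^{\ell-i}\varphi\big)+\nu\big(T^\ell(\tanh\cdot\, I\varphi)\big)-r_\ell\,\mathbb E\langle\sigma_0\rangle . \tag{9}
$$

The last two terms are $O(\|T^\ell\|)$. Compactness gives $\|T^\ell\|=O(\ell^{k-1}\varrho^\ell)$, so (6) and (9) prove the bounds in Proposition 1.

### C. Ferromagnetic couplings

Let $0\le J\le J_{\max}$. Summing out the interior spins gives $\Pi_\ell=\hat u'(J^*,x_0+\gamma)$, where $J^*\ge0$ and $\gamma$ do not depend on $x_0$ or $h_\ell$. The numbers $\gamma\pm J^*$ are messages through the first bond, so $|\gamma|\le J_{\max}$.

Set $\alpha_\ell=z^\ell\,\mathbb E\tanh2J^*$. By (5),

$$\|T^\ell\|\le\alpha_\ell,\qquad (T^\ell1)(x)\ge\alpha_\ell\,e^{-2|x|}/C\quad(x\in\mathbb R).$$

In particular $\alpha_\ell^{1/\ell}\to\varrho$. Since $|x_\ell|\le|h_\ell|+J_{\max}$, we also have $\alpha_{\ell+n}\ge(T^\ell T^n1)(0)\ge\alpha_\ell\alpha_n/C$. Fekete's lemma gives $\alpha_\ell\le C\varrho^\ell$, which forces $k=1$. This completes the proof of Proposition 1. ∎

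## IV. Ensembles with strong and weak bonds

Fix $c>0$ so small that a ${\rm Poi}(c)$ variable has $L^8$ norm at most $1/4$. Fix also $\kappa>0$ and a finitely supported law $\rho$. A bond is *strong* with probability $c/z$, and then has law $\rho$. Otherwise it is *weak* and equals

$$J_0=\kappa/K,\qquad K=z-c.$$

The law of $\theta$ ranges over a compact set of laws, all with the same finite support of at least two points. Limits as $z\to\infty$ are uniform over this set and over bounded values of the parameter $y$ introduced below.

Let $\mathcal C$ be the ${\rm Poi}(c)$ Galton–Watson tree with root $o$, couplings of law $\rho$, and fields $\theta+y$. Its size has law

$$p_n=e^{-cn}(cn)^{n-1}/n!\le(ce)^n/c .$$

As $c\le4^{-8}$, we have $\mathbb E\,6^{|\mathcal C|}<\infty$. Given its size, $\mathcal C$ is a uniform labelled tree with a uniform root. Writing $|v|$ for the depth of $v$, define

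$$
d_\infty(s,y)=1-\kappa\,\mathbb E\sum_{v\in\mathcal C}s^{|v|+1}\langle\sigma_o;\sigma_v\rangle_{\mathcal C}. \tag{10}
$$

### A. Solutions of the cavity equation

**Lemma 3.** *For large $z$ there are laws $\nu_y$, $y\in\mathbb R$, and a $C^3$ function $\hat H$ with $|\hat H(y)-y|\le\kappa$, such that the solutions of (2) are exactly the $\nu_y$ with $\hat H(y)=H$. For $\nu=\nu_y$ put*

$$\psi=K\hat u'(J_0,\cdot),\qquad Bg=Tg-\nu(g)\psi,\qquad R_s=(1-sB)^{-1},\qquad d(s,y)=1-s\,\nu(R_s\psi).$$

*Then $\|B\|\le1/4$, and:*

(a) *$\hat H'(y)=d(1,y)$.*

(b) *As $z\to\infty$, $d\to d_\infty$ uniformly on $|s|\le2$, and the first two $y$-derivatives of $d(1,y)$ converge to those of $d_\infty(1,y)$.*

(c) *At fixed $z$, the quantities in (b) and the law $\nu_y$ are jointly continuous in $y$ and the law of $\theta$.*

*Proof.* We work on the marked ${\rm Poi}(z)$ Galton–Watson tree. If $X$ is a function of this tree, $X_i$ denotes its value on the subtree of the $i$-th child of the root. For $\xi_i$ a function of that subtree and of $J_i$, put

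$$\Sigma\xi=\sum_i\xi_i-\mathbb E\sum_{i\ \rm weak}\xi_i .$$

Suppose $|\xi_i|\le\min(1,2|J_i|)\,\zeta_i$ for a function $\zeta$ of the tree. Apply Minkowski's inequality to the strong bonds and the Marcinkiewicz–Zygmund inequality to the centred Poisson sum over the weak ones. For $2\le p\le8$ and large $z$ this gives

$$
\|\Sigma\xi\|_p\le\big(\tfrac14+C\kappa K^{-1/2}\big)\|\zeta\|_p\le\tfrac12\|\zeta\|_p . \tag{11}
$$

*Parametrization.* By (5) and (11), the map $X\mapsto y+\theta+\Sigma\hat u(J,X)$ contracts $L^p$. Let $X=X(y)$ be its fixed point and $\nu_y$ the law of $X$. The same bound, applied to an optimal coupling, shows that the induced map on laws contracts $W_2$. So $\nu_y$ is its only fixed point with finite variance, and it depends continuously on $y$ and on the law of $\theta$. Every solution of (2) has finite variance. The first assertion follows with

$$\hat H(y)=y-K\,\mathbb E\,\hat u(J_0,X(y)).$$

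*Smoothness.* Let $X^{(n)}$ be the iterates starting from $0$. By Cauchy's estimate, $|\partial_x^r\hat u|\le C_r\min(1,2|J|)$ on $\mathbb R$ for $r\ge1$. For $1\le r\le4$, the chain rule, Hölder's inequality and (11) give

$$
\|\partial_y^rX^{(n+1)}\|_{8/r}\le1+\tfrac12\|\partial_y^rX^{(n)}\|_{8/r}+C\sum\prod_j\|\partial_y^{r_j}X^{(n)}\|_{8/r_j}.
$$

The sum runs over partitions $r=\sum r_j$ with at least two parts. By induction on $r$, all these norms are bounded uniformly in $n$, $y$ and $z$.

We use the standard interpolation fact that uniform convergence, together with a uniform Lipschitz bound on the $r$-th derivatives, implies convergence in $C^r$. It shows that $X$ is differentiable in $L^2$, with bounded derivative $\dot X$. It also shows that $\hat H\in C^3$, with $\hat H'''$ Lipschitz uniformly in $z$.

*The limit.* Let $X^\infty$ be the root field computed on the strong cluster $\mathcal C$ alone, and let $\nu^\infty$ be its law. The centred weak sum has variance at most $\kappa^2/K$, so

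$$\mathbb E|X-X^\infty|\le c\,\mathbb E|X-X^\infty|+\kappa K^{-1/2}.$$

Thus $W_1(\nu_y,\nu^\infty)\to0$. The weak part of $Bg$ is

$$\psi(x)\,\mathbb E[g(h+\hat u(J_0,x))-g(h)]=O(\|g\|/K),$$

and $\psi\to\kappa\varphi$ in $\mathcal B$. Hence $B$ converges in norm to

$$B_\infty g=c\,\mathbb E_\rho[\hat u'\,g(h+\hat u)],\qquad h\sim\nu^\infty,$$

which has norm at most $c$.

By the Mecke formula for Poisson processes, the expected sum of a quantity over the vertices of $\mathcal C$ at depth $\ell$ is $c^\ell$ times its expectation on a chain with couplings of law $\rho$ and fields of law $\nu^\infty$. Therefore (6) gives

$$\nu^\infty(B_\infty^\ell\varphi)=\mathbb E\sum_{|v|=\ell}\langle\sigma_o;\sigma_v\rangle_{\mathcal C},$$

and $d\to d_\infty$.

*The derivative of $\hat H$.* Put $\Gamma(g)=\mathbb E[g(X)\dot X]$. Differentiating the fixed point equation gives

$$\dot X=1+\sum_i\hat u'(J_i,X_i)\dot X_i-\Gamma(\psi).$$

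Multiply by $g(X)$ and apply the Mecke formula. This yields $\Gamma(g)=\nu(g)+\Gamma(Tg)-\nu(g)\Gamma(\psi)$, that is,

$$\Gamma=\nu R_1. \tag{12}$$

So $\hat H'=1-\Gamma(\psi)=d(1,y)$, which is (a). The statements on $y$-derivatives in (b) and (c) now follow by interpolation. ∎

### B. Amplitudes at a degenerate point

**Lemma 4.** *Let $z$ be large and $|y|\le1$. Suppose $d(s,y)=(1-s)^kq(s)$, where $k\geq 1$ and $q$ is holomorphic and has no zero on $|s|\le1$. Then the chain with field law $\nu_y$ has the properties in Theorem 2(3), including the orders of the poles. Moreover $\partial_y\nu_y(\tanh)>0$.*

*Proof.* Since $T=B+\psi\otimes\nu$,

$$
(1-sT)^{-1}=R_s+\frac{s}{d(s,y)}\,R_s\psi\otimes\nu R_s .
$$

Let $g_*=R_1\psi$. The equation $d(1,y)=0$ gives $\nu(g_*)=\Gamma(\psi)=1$ and $Tg_*=g_*$. Any solution of $Tg=g$ equals $\nu(g)g_*$. The only singularity of the resolvent in $|s|\le1$ is a pole of order $k$ at $s=1$. This proves the spectral claims and shows that

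$$T^\ell=\frac{\ell^{k-1}}{(k-1)!\,q(1)}\,g_*\otimes\Gamma+o(\ell^{k-1}).$$

Inserting this in (6) and (9) gives the leading coefficients

$$
A_{\rm con}=\frac{\Gamma(\varphi)}{(k-1)!\,q(1)},\qquad 
A_{\rm dis}=\frac{\Gamma(\varphi)\,\Gamma(Qg_*)}{(2k-1)!\,q(1)^2}.
$$

The same two formulas show that both susceptibilities are meromorphic near $s=1$.

The function $q$ is real on $[0,1]$ and $q(0)=1$, so $q(1)>0$. From $\Gamma(\psi)=1$ and $\psi\to\kappa\varphi$ we get $\partial_y\nu_y(\tanh)=\Gamma(\varphi)\to1/\kappa$. It remains to show that $\Gamma(Qg_*)>0$. We do this by identifying its limit as a variance.

Let $G=Ig_*$. By (8),

$$
Qg_*(x)=G(x)\tanh x+z\,\mathbb E\big[(f(J,x)-\tanh x)\,G(h+\hat u(J,x))\big].
$$

On $\mathbb R$ the weak bonds contribute $O(1/K)$ to the last term, because $f(J_0,x)-\tanh x=O(K^{-2})$.

Define $Pg=c\,\mathbb E_\rho\,g(h+\hat u)$ with $h\sim\nu^\infty$, and $W=(1-P)^{-1}(\tanh-\bar m)$. Choose the constant $\bar m$ so that

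$$\nu^\infty(W)=\mathbb E\sum_{v\in\mathcal C}\big(\langle\sigma_v\rangle_{\mathcal C}-\bar m\big)=0. \tag{13}$$

Since $(Pg)'=B_\infty g'$, we have $W'=(1-B_\infty)^{-1}\varphi$, and so $\|g_*-\kappa W'\|\to0$. Also $W_1(\pi,\nu_y)\le\mathbb E|J|\to0$. Hence $G=\kappa W+o(1)(1+|x|)$ on $\mathbb R$. It follows that

$$
Qg_*=\kappa\eta+o(1)(1+|x|),\qquad 
\eta=\tanh\cdot(\tanh-\bar m)+c\,\mathbb E_\rho\big[f\,W(h+\hat u)\big]\in\mathcal B .
$$

Both $X$ and $\dot X$ are bounded in $L^2$, so (12) gives

$$\Gamma(Qg_*)=\kappa\,\nu^\infty\big((1-B_\infty)^{-1}\eta\big)+o(1).$$

Now apply (7) to the path from $o$ to each $v\in\mathcal C$, and sum over $v$ with the Mecke formula. This gives the first equality in

$$
\nu^\infty\big((1-B_\infty)^{-1}\eta\big)=\mathbb E\Big[\langle\sigma_o\rangle_{\mathcal C}\sum_v\big(\langle\sigma_v\rangle_{\mathcal C}-\bar m\big)\Big]
=\mathbb E\Big[\frac1{|\mathcal C|}\Big(\sum_v\big(\langle\sigma_v\rangle_{\mathcal C}-\bar m\big)\Big)^2\Big].
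$$

The second uses (13) and the uniformity of the root. Clusters of size one already contribute at least $e^{-c}\,{\rm Var}\tanh(\theta+y)$, which is bounded away from zero. ∎

## V. Construction of the critical point

### A. A polynomial with a zero of order $k$

Choose two independent uniform vertices in a uniform labelled tree on $n$ vertices. Let $V_n$ be the number of vertices on the path between them. Its law is known [16]:

$$\mathbb P(V_n>r)=\prod_{i=1}^r(1-i/n)\le e^{-r^2/2n}.$$

In particular $V_n/\sqrt n$ converges in law to a Rayleigh variable. Put $b_n(s)=\mathbb E\,s^{V_n}$. Given integers $n_j$, define

$$F_j=b_{n_j}\quad(j\text{ even}),\qquad F_j=b_{n_j}-b_{n_j}^2\quad(j\text{ odd}).$$

**Lemma 5.** *For every $k\ge1$ there are integers $1=n_0<\dots<n_{k-1}$ and weights $w_j^*>0$ such that*

$$1-\sum_{j<k}w_j^*F_j(s)=(1-s)^kq_*(s),$$

*where the polynomial $q_*$ has no zero on $|s|\le1$, and $F_0,\dots,F_{k-1}$ are linearly independent modulo $(1-s)^k$.*

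*Proof.* For $k=1$ take $F_0=s$ and $w_0^*=1$. Assume the statement for $k$. Since $q_*(0)=1$, we have $q_*(1)>0$. We take $n_k=n$ and let $n\to\infty$.

Put $\beta(i)=\binom{i-1}{k-1}$ for $i\ge1$ and $\beta(i)=0$ otherwise. This function is nondecreasing, and

$$s^V=\sum_{i<k}\binom Vi(s-1)^i+(s-1)^k\sum_{r\ge0}\beta(V-r)s^r .$$

Hence $F_k=L+(1-s)^k\sum_ra_rs^r$, where $L$ has degree less than $k$ and coefficients $O(n^{(k-1)/2})$. With $V_n'$ an independent copy of $V_n$,

$$
a_r=\begin{cases}\mathbb E\,\beta(V_n-r),&k\text{ even},\\ 
\mathbb E\big[\beta(V_n+V_n'-r)-\beta(V_n-r)\big],&k\text{ odd}.\end{cases}
$$

In both cases $a_r\ge0$. This is the reason for alternating the two kinds of polynomial.

The functions $t\mapsto n^{-(k-1)/2}a_{\lfloor t\sqrt n\rfloor}$ are bounded by $Ce^{-t}$ and converge to a function that is positive for $t>0$. So $a=\sum_ra_r$ is of order $n^{k/2}$, and $U_n(s)=a^{-1}\sum_ra_rs^r$ is the generating function of a random integer $Y_n$. The variables $Y_n/\sqrt n$ have uniformly exponential tails and converge in law to a variable $Y$ with a density. By monotonicity of $\beta$, we have $a_0+\sum_r|a_{r+1}-a_r|=O(n^{(k-1)/2})$. Therefore

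$$|(1-s)U_n(s)|\le Cn^{-1/2}\qquad(|s|\le1). \tag{14}$$

By linear independence there are $\gamma_j=O(n^{-1/2})$ with $\sum_{j<k}\gamma_jF_j\equiv L/a$ modulo $(1-s)^k$. Thus

$$F_k/a-\sum_{j<k}\gamma_jF_j=(1-s)^k(U_n+E_n), \tag{15}$$

where $E_n$ is a polynomial of bounded degree with coefficients $O(n^{-1/2})$. Since $U_n(1)+E_n(1)\to1$, equation (15) shows that $F_0,\dots,F_k$ are independent modulo $(1-s)^{k+1}$.

Set $\lambda_n=q_*(1)/(1+E_n(1))$ and $q_n=q_*-\lambda_nE_n$. Then $q_n\to q_*$ and $q_n(1)=\lambda_n$. Subtract $\lambda_n$ times (15) from the identity for $k$. The new weights are $w_j^*-\lambda_n\gamma_j$ and $\lambda_n/a$, which are positive for large $n$. The new right side is $(1-s)^{k+1}\tilde q_n$, where

$$
\tilde q_n(s)=\frac{q_n(s)-\lambda_nU_n(s)}{1-s}
=\frac{q_n(s)-q_n(1)}{1-s}+\lambda_n\sum_{r\ge0}\mathbb P(Y_n>r)\,s^r. \tag{16}
$$

Suppose that $\tilde q_n(s_n)=0$ with $|s_n|\le1$ along a subsequence. Put $\tau_n=\sqrt n(1-s_n)$. Passing to a further subsequence, there are two cases.

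If $|\tau_n|\to\infty$, then (14) gives $q_n(s_n)=\lambda_nU_n(s_n)\to0$. This is impossible, since $q_*$ has no zero on the disc.

If $\tau_n\to\tau$, then ${\rm Re}\,\tau\ge0$ and

$$n^{-1/2}\sum_r\mathbb P(Y_n>r)s_n^r\to\int_0^\infty\mathbb P(Y>t)e^{-\tau t}dt .$$

The integral is $\mathbb EY$ if $\tau=0$ and $(1-\mathbb Ee^{-\tau Y})/\tau$ otherwise. It is nonzero because $Y$ has a density. So the last term of (16) diverges while the one before it stays bounded, again a contradiction.

Hence $\tilde q_n$ has no zero on the disc for large $n$. ∎

### B. The disorder

Fix the data of Lemma 5, and let $w$ range over a compact neighbourhood $\Omega\subset(0,\infty)^k$ of $w^*$. Take $c<\delta/2$ as in Section IV. For small $\varepsilon$ and large $M$, put $\kappa=\varepsilon^{-3}$. A strong bond equals $-M$ with probability $\varepsilon/c$, and $M^2$ otherwise. The fields are as follows, for $0\le j<k$.

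| Site | $\theta/M$ | Probability |
|---|---|---|
| type $j$, even | $10(n_j-1)$ | $\varepsilon^3\,w_j/(n_j^2p_{n_j})$ |
| type $j$, odd | $10(n_j-1)+j/(3k)$ | $\varepsilon\sqrt{w_j}/(n_j^2p_{n_j})$ |
| ordinary | $-10$ | the remainder |

Define

$$d_0(s,y)=1-\sum_{j\ \rm even}w_j\,\varphi(n_jy)F_j(s)-\sum_{j\ \rm odd}w_jF_j(s).$$

**Lemma 6.** *For $i=0,1,2$,*

$$\limsup_{M\to\infty}\ \sup_{|s|\le2,\ |y|\le3\kappa,\ w\in\Omega}\big|\partial_y^i(d_\infty-d_0)\big|=O(\varepsilon).$$

*Proof.* Call *blocks* the components of $\mathcal C$ under the bonds $M^2$. On a fixed finite tree, as $M\to\infty$, each block acts as a single spin. The Gibbs measure concentrates on the block configurations that minimize the energy of order $M$, and weights them by $e^{y\sum_v\sigma_v}$. Correlations and their first two $y$-derivatives converge uniformly for bounded $y$, and they are bounded by $C|\mathcal C|^2$ for all $y$. So we may take the limit inside (10).

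Assign cost $1$ to each negative bond and each odd site, and cost $3$ to each even site. Given $|\mathcal C|=n$, the total cost is at least $4$ with probability at most $Cn^4\varepsilon^4$. These trees contribute $O(\kappa\varepsilon^4)=O(\varepsilon)$ to (10).

Now let the cost be at most $3$. In units of $M$, the total field of a block is a multiple of $10$ plus a number in $[0,1)$. Call the block *neutral* if that multiple is zero. A block that is not neutral has a field of modulus more than $9$ and at most three external bonds, so it is frozen. A neutral block must contain a site that is not ordinary. If there is a neutral block, one of three cases occurs.

*There is an even site, of type $j$.* It exhausts the cost, so $\mathcal C$ is one block, and neutrality means $|\mathcal C|=n_j$. Every connected correlation then equals $\varphi(n_jy)$. The event has probability $\varepsilon^3w_jn_j^{-1}(1+O(\varepsilon))$. On it, the sum in (10) has conditional mean $n_j\varphi(n_jy)b_{n_j}(s)$.

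*There is no even site, and exactly one neutral block.* Its field lies in $(0,1)$, and its frozen neighbours add an integer. The total is nonzero, so this block is frozen too and nothing is contributed.

*There are two neutral blocks.* Then $\mathcal C$ consists of these two blocks, joined by a negative bond, and each contains one odd site. Call the types $j$ and $j'$. Both block fields lie in $(0,1/3)$, so the blocks are antiparallel. The ground state is unique unless $j=j'$.

If $j=j'$, there are two ground states, both with zero total magnetization. For every $y$, the correlation $\langle\sigma_o;\sigma_v\rangle$ is then $+1$ on the block of the root and $-1$ on the other block. This event has probability

$$\frac{\varepsilon\sqrt{w_j}}{n_j}\cdot\varepsilon n_j\cdot\frac{\varepsilon\sqrt{w_j}}{n_j}\,(1+O(\varepsilon))=\frac{\varepsilon^3w_j}{n_j}(1+O(\varepsilon)).$$

The two blocks are independent uniform trees, joined at uniform vertices. So the sum in (10) has conditional mean $n_j(b_{n_j}-b_{n_j}^2)$.

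Multiplying by $\kappa=\varepsilon^{-3}$ and adding the cases gives $d_0$. ∎

### C. Tuning at finite degree

We now adjust the $k+1$ parameters $(w,y)$ so that the degeneracy is exact. Consider

$$\Psi(w,y)=\big(d,\ \partial_sd,\ \dots,\ \partial_s^{k-1}d,\ \partial_yd\big)\big|_{s=1}\in\mathbb R^{k+1},$$

and let $\Psi_0$ be the same map built from $d_0$. By Lemma 5 and the evenness of $d_0$ in $y$, we have $\Psi_0(w^*,0)=0$, and the Jacobian there is block diagonal. The $w$-block is invertible by the linear independence in Lemma 5. Setting $s=1$ in that lemma gives $\sum_{j\ \rm even}w_j^*=1$. Hence, at $w=w^*$,

$$\partial_y^2d_0(1,0)=2\sum_{j\ \rm even}w_j^*n_j^2\ge2,\qquad d_0(1,y)\ge\tanh^2y. \tag{17}$$

So the zero of $\Psi_0$ is nondegenerate. By Brouwer's theorem, on any small ball around $(w^*,0)$, every continuous map uniformly close enough to $\Psi_0$ has a zero.

Choose the ball small, then $\varepsilon$ small, then $M$ large, and finally let $z$ be any sufficiently large number. By Lemmas 3 and 6 and Cauchy's estimate, $\Psi$ has a zero $(w,y_c)$ in the ball. Fix this $w$. For $z$ large,

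$$z\,\mathbb E\tanh^2J\le c+\kappa^2/K<\delta,\qquad z\,\mathbb P(J<0)=\varepsilon<\delta.$$

The function $q(s)=d(s,y_c)/(1-s)^k$ is holomorphic on $|s|\le2$. It is close to $q_*$ on $|s|=2$, and hence also inside. So it has no zero on the unit disc, and Lemma 4 applies.

Next consider $\hat H'(y)=d(1,y)$, which vanishes at $y_c$ together with its derivative. By (17) and the $C^2$ approximation, $\partial_y^2d(1,y)\ge1$ on a fixed neighbourhood of $0$ that contains $y_c$. Also by (17), $d(1,y)>0$ on the rest of $[-3\kappa,3\kappa]$. Thus $\hat H$ is strictly increasing on this interval. With $H_c=\hat H(y_c)$,

$$\hat H(y)-H_c\sim\tfrac16\,\partial_y^2d(1,y_c)\,(y-y_c)^3. \tag{18}$$

Let $|H-H_c|<1$. Since $|\hat H(y)-y|\le\kappa$, the equation $\hat H(y)=H$ has a solution, and every solution satisfies $|y|\le|y_c|+2\kappa+1\le3\kappa$. So (2) has exactly one solution $\nu^H$, and it is continuous in $H$. By (18) and Lemma 4, $\nu^H(\tanh)$ has the cube-root singularity claimed in Theorem 2.

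To finish the proof of Theorem 2, it remains to show that $\nu^H$ describes the Gibbs measure.

## VI. Derivation of the cavity solution

**Proposition 7.** *Consider an ensemble of Section IV, with $z$ large. Suppose that, for $H$ in an open interval, (2) has a unique solution $\nu^H$ and $\nu^H(\tanh)$ is continuous. Then the model is replica symmetric with law $\nu^H$ throughout the interval.*

*Proof.* The functions $N^{-1}\mathbb E\log Z$ are convex and uniformly Lipschitz in $H$. It therefore suffices to work along a sequence of sizes on which they converge to a convex function $\mathcal P(H)$. Regard Gibbs measures as random probability measures on $\{\pm1\}^{\mathbb N}$. Let $\mathcal M$ be the set of their limits in distribution along subsequences, with any fixed number of vertices deleted.

By the Aldous–Hoover theorem (see [13], Eqs. (1.3) and (1.4)), each $\mu\in\mathcal M$ has the law of

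$$\int_0^1du\ \bigotimes_i\frac{1+\sigma_i\,\bar\sigma(\omega,u,v_i)}2 .$$

Here $\bar\sigma:[0,1]^3\to[-1,1]$ is measurable, and $\omega,v_0,v_1,\dots$ are independent and uniform. In Steps 1 to 3 we assume that $\mathcal P$ is differentiable at $H$.

*Step 1: the magnetization is constant.* The Efron–Stein inequality gives ${\rm Var}\log Z=O(N)$. Deleting finitely many vertices changes $\log Z$ by $O(1)$ in mean. Chernoff's bound, applied to $Z(H\pm\lambda)/Z(H)$, then shows that $N^{-1}\sum_i\sigma_i$ concentrates at $\mathcal P'(H)$. Taking its first two moments, we obtain for every $\mu\in\mathcal M$

$$\int_0^1\bar\sigma(\omega,u,v)\,dv=\mathcal P'(H)\quad\text{for a.e. }(\omega,u). \tag{19}$$

*Step 2: every limit is a product measure.* Define

$$
\mathcal D(\mu)=\mathbb E\,{\rm Var}_\mu\big(\mu[\sigma_0\mid\sigma_1,\sigma_2,\dots]\big)
=\tfrac12\,\mathbb E\,\|\bar\sigma(\omega,u,\cdot)-\bar\sigma(\omega,u',\cdot)\|_2^2 ,
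$$

where $u,u'$ are independent and uniform. The equality holds because, given the $v_i$, the spins $\sigma_1,\sigma_2,\dots$ determine $\bar\sigma(\omega,u,v_0)$ almost surely. To recover it, average $\sigma_i$ over the indices with $|v_i-v_0|<r$ and let $r\to0$.

Fix $\mu\in\mathcal M$. Pass to a subsequence along which, for every $n$, the system with $n$ further vertices deleted has a limit $\mu_n\in\mathcal M$. Let $\bar\sigma_n$ represent $\mu_n$.

Remove the cluster of strong bonds that contains vertex $0$. This cluster converges in law to the tree $\mathcal C$, now with fields $\theta+H$, and with high probability it has no internal weak bond. Given its vertex set, the rest of the system has its unconditioned law. Each cluster vertex is joined to the rest by asymptotically ${\rm Poi}(K)$ weak bonds with uniform endpoints.

It follows that $\mu$ can be generated as follows. Sample $\mathcal C$, put $n=|\mathcal C|$, and give each $a\in\mathcal C$ an independent Poisson process $\Xi_a$ of intensity $K$ on $[0,1]$. With $t=\tanh J_0$, multiply the Gibbs weight of $\mathcal C$ by $\exp\sum_aA_a(\sigma_a,u)$, where

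$$A_a(\tau,u)=\sum_{v\in\Xi_a}\log\big(1+t\tau\,\bar\sigma_n(\omega,u,v)\big).$$

Let $Z(u)$ and $m_o(u)$ be the resulting partition function and root magnetization. Under $\mu$, the variable $u$ has density $Z(u)/\int Z$. Given $u$, the spins $\sigma_0,\sigma_1,\dots$ are independent, with means $m_o(u)$ and $\bar\sigma_n(\omega,u,v_i)$ for $i\geq1$.

Conditioning reduces variance, and $1/\int Z\le\int Z^{-1}$. So, with $u,u',u''$ independent and uniform,

$$\mathcal D(\mu)\le\mathbb E\Big[\frac{Z(u)}{Z(u'')}\big(m_o(u)-m_o(u')\big)^2\Big]\le\mathbb E\Big[\Big(\sum_a\xi_a'\Big)^2\prod_ae^{\xi_a''}\Big]. \tag{20}$$

Here $\xi'_a=\max_\tau|A_a(\tau,u)-A_a(\tau,u')|$, and $\xi''_a$ is defined in the same way with $u''$. The second inequality uses the fact that a magnetization is $1$-Lipschitz in each field.

Bound each maximum by the sum over $\tau$ and over signs. This leaves Poisson averages of the forms

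$$
\mathbb E\,e^{\sum_\Xi\gamma}=e^{K\int(e^\gamma-1)},\qquad
\mathbb E\Big(\sum_\Xi\alpha\Big)^2e^{\sum_\Xi\gamma}=\Big[K\!\int\alpha^2e^\gamma+\Big(K\!\int\alpha e^\gamma\Big)^2\Big]e^{K\int(e^\gamma-1)}.
$$

Put $\delta'=\bar\sigma_n(\omega,u,\cdot)-\bar\sigma_n(\omega,u',\cdot)$, and define $\delta''$ likewise. Then

$$\alpha=\pm t\delta'+O(t^2|\delta'|),\qquad e^\gamma=1\pm t\delta''+O(t^2).$$

By (19), $\int\delta'=\int\delta''=0$. This cancels the terms of order $Kt$, which are not small. What remains is controlled by $Kt^2\le\kappa^2/K$. For large $z$, averaging over $\Xi_a$ alone gives

$$\mathbb E_\Xi\,e^{\xi_a''}\le4e^{C\kappa^2/K}\le5,\qquad \mathbb E_\Xi\big[(\xi_a')^2e^{\xi_a''}\big]\le\frac{C\kappa^2}{K}\|\delta'\|_2^2 .$$

Insert these bounds in (20), using $(\sum_a\xi'_a)^2\le n\sum_a(\xi'_a)^2$. For large $z$,

$$\mathcal D(\mu)\le\frac{C\kappa^2}{K}\sum_np_n\,n^2\,5^n\,\mathcal D(\mu_n)\le\tfrac12\sup_{\mathcal M}\mathcal D .$$

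Since $\mathcal D\le1$, the supremum is zero. So $\bar\sigma$ does not depend on $u$. Every limit is thus a product measure whose fields are i.i.d. given some random law on $[-\infty,\infty]$.

*Step 3: identification of the law.* Delete vertex $0$ only, and pass to a subsequence along which the remaining system converges. Let $\nu$ be its random law. Because the limit is a product measure, restoring the vertex does not change the limiting fields $x_1,x_2,\dots$. Given $\nu$, the field $x_0$ has the law of the right side of (2).

On the other hand, $(x_i)_{i\ge0}$ is exchangeable with empirical law $\nu$, so the conditional law of $x_0$ is $\nu$. Hence $\nu$ solves (2) almost surely, and $\nu=\nu^H$. In particular $\mathcal P'(H)=\nu^H(\tanh)$.

*Step 4: all values of $H$.* On the interval, the derivative of the convex function $\mathcal P$ agrees almost everywhere with a continuous function. So $\mathcal P$ is differentiable everywhere on it, and Steps 1 to 3 apply at every point. ∎

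Proposition 7 applies to the model of Section V on $|H-H_c|<1$, including at $H_c$. This completes the proof of Theorem 2. ∎

## VII. Conclusions

For bounded ferromagnetic couplings, the leading anomalous eigenvalue has no nontrivial Jordan block, and the orders of growth in (1) are valid upper bounds. With an arbitrarily small density of antiferromagnetic bonds, blocks of every size $k$ occur at replica symmetric critical points, and the poles have orders $k$ and $2k$. A spectral formula valid for all disorder must therefore allow polynomial prefactors of unbounded degree.

The examples require $k+1$ tuned parameters and a mean degree that is large depending on $k$. They do not rule out (1) for generic disorder, and we do not know whether the order is bounded at fixed $z$.

Inserted formally in the expansion of [4,5], the decay (4) would give propagators $p^{-2k}$ and $p^{-4k}$, as at a higher Lifshitz point. We have not proved any such statement in finite dimension.
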